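# Bandits over Kalman Gains: Sharp Plant-Independent Margins for Switching Between Steady-State Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Kalman-contextual instance of Gated Decoupled Compositional Bandits (GDCB), each arm is a noise model, and pulling it installs the corresponding steady-state Kalman gain. Every arm is a stable filter on its own. We ask how different the noise models may be before switching between them can make the filter diverge.

Suppose the covariances agree within a factor $\kappa$ and the plant has $n$ states. We prove that two filters can be switched arbitrarily, on every detectable plant, whenever

$$\kappa<\kappa_n:=\frac{1+\sin\frac{\pi}{2n+2}}{1-\sin\frac{\pi}{2n+2}}.$$

**This constant is sharp for every even $n$**, and sharp up to $O(n^{-3})$ for odd $n$. Beyond the threshold, plain alternation or a fair coin can cause exponential divergence. For any number of arms, the threshold under i.i.d. exploration is $1+\pi/n+O(n^{-2})$, and every switching rule is safe when $\kappa<1+1/n$. The same margins hold for LQR gains designed with different cost weights.

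## 1 Introduction

### 1.1 A bandit that acts on its own context

Miroshnichenko (2026, §5.4) describes a bandit that is wired into a state estimator:

1. The **nominal arm** is an operating mode.
2. The **scaler** supplies noise covariances $(Q,R)$ from a compact box.
3. The **composition operator** returns the steady-state Kalman gain for these covariances.

The resulting state estimate is the bandit's next context. Exploration therefore changes the dynamics of the estimation error, and a product of stable matrices need not be stable.

### 1.2 The gap in the existing guarantees

For a given plant and given gains, one can search for a common Lyapunov function. For switching that is slow relative to the plant, one can use a dwell-time bound. Neither method says how wide the covariance box may be. We ask:

> What is the largest covariance ratio that makes switching safe on every plant with $n$ states?

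Continuity alone does not show that this ratio exceeds one, because the filters may have poles arbitrarily close to the unit circle.

### 1.3 Contributions

1. **The two-mode margin** (Theorems 1 and 2), determined exactly in even dimension.
2. **A margin for unrestricted switching** among any number of modes (Theorem 3). It has the optimal order $1/n$ and comes with a pathwise bound on prediction loss.
3. **The margin for i.i.d. exploration** among any number of modes (Theorem 4), with the sharp leading constant $\pi$.

### 1.4 Relationship to the GDCB paper

| Object in the GDCB paper | Role here |
|---|---|
| Covariance box (K1) | Gives $\kappa=\max(q_{\max}/q_{\min},\,r_{\max}/r_{\min})$ |
| Detectability and stabilisability (K2) | Even with (K1), does not prevent divergence (Theorem 2) |
| Lipschitz continuity of the gain (Lemma 5.3) | Not contradicted, but does not imply switching stability |
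| Endogenous context (Remark 5.4) | Closed-loop stability is proved for narrow boxes (Theorem 5) |

Our proofs use none of that paper's theorems.

## 2 Related Work

### 2.1 Guaranteed margins

Safonov and Athans (1977) prove plant-independent gain and phase margins for continuous-time LQR. Doyle (1978) shows that LQG has none. These results perturb one fixed design by a multiplicative factor in the loop. Changing $(Q,R)$ changes the Riccati solution itself, and this is generally not a perturbation of that form.

### 2.2 Switched systems and online switching control

Common Lyapunov functions and dwell times are surveyed by Liberzon and Morse (1999). Hespanha and Morse (2002) make arbitrary switching stable by choosing new realisations of the controllers, whereas our realisation is fixed. Online switching algorithms obtain stability from batches or dwell times that depend on the system's stability constants (Li et al., 2023; Nakamura, Ito and Ishii, 2026). We know of no earlier switching threshold that depends only on the covariance ratio and the state dimension.

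### 2.3 Degree-dependent bounds

The closest mathematical predecessor is Anderson and Green (1988). They relate gain and phase errors of rational functions with constants depending on the McMillan degree. Their bounds concern time-invariant systems. Boyd and Doyle (1987) bound the $\ell_1$ norm of an impulse response through Hankel singular values. Our proof of Theorem 3 adapts that idea to obtain one envelope valid for all modes.

### 2.4 Borrowed tools

We use the standard alternative for Lyapunov inequalities (Boyd et al., 1994). Attaching an independent contraction to each state is a device from structured robustness analysis. Step 1 of Appendix A.4 is a Kantorovich-type efficiency bound. The product formula for reflections in Appendix A.3 is the UT transform (Joffrain et al., 2006).

## 3 The Switched-Gain Framework

### 3.1 Notation

The plant is $s_{t+1}=Fs_t+w_t$, $z_t=Hs_t+\tilde w_t$, with $s_t\in\mathbb R^n$ and $z_t\in\mathbb R^p$. A **mode** $m$ is a pair $Q_m,R_m\succ0$. Its steady-state filter is defined by

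$$S_m=HP_mH^\top+R_m,\qquad L_m=FP_mH^\top S_m^{-1},\qquad P_m=FP_mF^\top+Q_m-L_mS_mL_m^\top .$$

Put $A_m=F-L_mH$. If $(F,H)$ is detectable, there is exactly one solution $P_m\succ0$ for which $A_m$ has spectral radius below one (Anderson and Moore, 1979).

### 3.2 The protocol

In round $t$ a mode $m_t$ is executed, and the predictor updates by

$$\nu_t=z_t-H\hat s_t,\qquad \hat s_{t+1}=F\hat s_t+L_{m_t}\nu_t .$$

Without noise, its error obeys $e_{t+1}=A_{m_t}e_t$.

**Definition.** The modes are **switching-stable** if there are $C<\infty$ and $\varrho<1$ such that $\|A_{m_t}\cdots A_{m_1}\|\le C\varrho^t$ for all mode sequences. A random switching rule is **mean-square stable** if $\mathbb E\|A_{m_t}\cdots A_{m_1}\|^2\le C\varrho^t$ for some such constants.

### 3.3 Two core assumptions

**Assumption 1 (Detectability).** The pair $(F,H)$ is detectable.

**Assumption 2 (Covariance ratio $\kappa>1$).** There are $Q_*,R_*\succ0$ such that $Q_*\preceq Q_m\preceq\kappa Q_*$ and $R_*\preceq R_m\preceq\kappa R_*$ for every mode.

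We reserve the index $0$ for the **central mode** $(Q_0,R_0)=\frac{\kappa+1}{2}(Q_*,R_*)$.

### 3.4 Running example: two sensors

Take

$$F=\begin{pmatrix}1.01&0\\0&1.1\end{pmatrix},\quad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad R_1=\begin{pmatrix}4&0\\0&1\end{pmatrix},\quad R_2=\begin{pmatrix}1&0\\0&4\end{pmatrix},$$

and $Q_1=Q_2=qI$. The two modes disagree only about which sensor is better. As $q\downarrow0$, each filter alone contracts at rate $0.990$ per round. Alternating them expands at rate $1.002$ per round (Appendix A.3). By Theorem 1, no example with two states and two modes can do this at a ratio below $3$.

## 4 Structural Theorems

Assumptions 1 and 2 hold throughout. The number of sensors $p$ is unrestricted in all the stability results.

### 4.1 Theorem 1 — Two-Mode Margin

**Theorem 1.** If $\kappa<\kappa_n$, then for any two modes there is $D\succ0$ with $A_1DA_1^\top\prec D$ and $A_2DA_2^\top\prec D$. In particular, the two modes are switching-stable. In coordinates where $P_1$ and $P_2$ are diagonal, $D$ can be taken diagonal.

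*Proof sketch.* If no diagonal $D$ exists, duality produces two matrices of condition number at most $\kappa$ that send one vector in opposite directions. We connect them by $n$ rank-one changes, one per state. Each change turns the orthogonal polar factor by at most $2\eta$, where $\sin\eta=(\kappa-1)/(\kappa+1)$. The two ends contribute $\eta$ each, so $(2n+2)\eta\ge\pi$. Appendix A.2 has the complete argument.

### 4.2 Theorem 2 — Exploration-Induced Divergence

For $n\ge2$, put

$$\bar\kappa_n=\begin{cases}\kappa_n,& n\text{ even},\\[2pt] \tan\left(\frac\pi4+\frac{\pi}{2n+2}\right),& n\text{ odd}.\end{cases}$$

**Theorem 2.** Let $n\ge2$, $\kappa>\bar\kappa_n$ and $\ell\in\mathbb N$. There are an observable plant with $n$ states and two sensors, and two modes with $Q_1=Q_2=qI\succ0$ and $I\preceq R_1,R_2\preceq\kappa I$, such that both

$$A_2^\ell A_1^\ell\qquad\text{and}\qquad \tfrac12(A_1+A_2)$$

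have spectral radius greater than one. Hence alternation in blocks of length $\ell$ diverges, and fair-coin switching diverges in mean square.

*Proof sketch.* Give the states widely separated growth rates. Each state then contributes one plane reflection to the filter's low-frequency response. The reflection axes differ slightly between the modes, and the differences accumulate until the averaged response changes orientation. Appendix A.3 has the complete argument.

**Implication.** Above $\bar\kappa_n$, no dwell time chosen independently of the plant guarantees stability.

### 4.3 Theorem 3 — Unrestricted Switching

**Theorem 3.** If $\kappa<1+1/n$, every family of modes, finite or infinite, is switching-stable. Moreover, let $\nu_t^0$ be the innovations of the central filter started from the same $\hat s_0$. For every measurement sequence, mode sequence and horizon $T$,

$$\sum_{t=0}^T\nu_t^\top S_0^{-1}\nu_t\;\le\;\frac{1}{\bigl(1-n(\kappa-1)\bigr)^2}\sum_{t=0}^T(\nu^0_t)^\top S_0^{-1}\nu^0_t .$$

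*Proof sketch.* Regard $L_m-L_0$ as feedback around the central filter. The impulse responses of all these perturbations lie under one envelope of total mass at most $n(\kappa-1)$, so a small-gain argument applies. Appendix A.4 has the complete argument.

### 4.4 Theorem 4 — Randomised Exploration

**Theorem 4.** Let $n\ge2$ and $\kappa\le e^{\pi/(n+4)}$. Then i.i.d. switching, with any distribution on any finite set of modes, is mean-square stable.

*Proof sketch.* The rotation estimate behind Theorem 1 shows that every mode has a positive-real transfer function relative to the central filter. Averaging preserves this property, and the remaining margin absorbs the variance of the random gain. Appendix A.5 has the complete argument.

**Corollary (Margins).** For $n\ge2$, define each margin as the supremum of the ratios that guarantee stability on all plants with $n$ states.

- For two modes under arbitrary switching, the margin equals $\kappa_n$ when $n$ is even. When $n$ is odd it lies in $[\kappa_n,\bar\kappa_n]$, an interval of length $O(n^{-3})$.
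- For any number of modes under i.i.d. switching, the mean-square margin is $1+\pi/n+O(n^{-2})$.
- For any number of modes under arbitrary switching, the margin is $1+\Theta(1/n)$.

This follows from Theorems 1–4 by Taylor expansion.

| $n$ | Safe for every rule | Safe for i.i.d. rules | Exact two-mode margin |
|---|---|---|---|
| 2 | 1.500 | 1.688 | 3 |
| 4 | 1.250 | 1.481 | 1.894 |
| 12 | 1.083 | 1.217 | 1.274 |
| 30 | 1.033 | 1.097 | 1.107 |

## 5 Instantiation Theorem

**Theorem 5.**

(a) *Kalman-contextual GDCB.* Suppose $(F,H)$ is time-invariant and detectable, and every executed gain is the steady-state gain of a pair in the box (K1). If $\max(q_{\max}/q_{\min},r_{\max}/r_{\min})<1+1/n$, the estimation error is bounded in mean square for every bandit, scaler update and gate. If only two gains are ever executed, a ratio below $\kappa_n$ suffices.

(b) *Linear-quadratic control.* The margins of the corollary also hold for switching among the LQR gains of one stabilisable plant whose cost weights satisfy Assumption 2.

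*Proof.* (a) The gains are uniformly bounded. By Theorem 3 or Theorem 1, on every sample path,

$$\|e_t\|\le C\varrho^t\|e_0\|+C\sum_{i<t}\varrho^{t-1-i}(\|w_i\|+\|\tilde w_i\|).$$

The right side does not involve the modes, and it is bounded in $L^2$ for Gaussian noise and initial error. The filtered error is a uniformly bounded linear function of $(e_t,\tilde w_t)$.

(b) The LQR closed loops for $(F^\top,H^\top)$ are the matrices $A_m^\top$. Transposition reverses products, which affects neither notion of stability. ∎

## 6 Open Problems and Future Work

**Odd dimension.** We conjecture that the two-mode margin equals $\bar\kappa_n$ for odd $n\ge3$. For $n=3$ we prove only that it lies between $2.239$ and $2.415$.

**Many modes under arbitrary switching.** Our bounds place the coefficient of $1/n$ between $1$ and $\pi$. We do not know whether three modes can diverge at a smaller ratio than two.

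## 7 Limitations

- **Worst-case plants.** A particular plant may tolerate a much larger ratio. The examples of Theorem 2 are mildly unstable in open loop and have small process noise.
- **Type of divergence.** For the fair coin we prove mean-square divergence, and make no almost-sure claim.
- **Fixed dynamics.** The GDCB paper allows time-varying $F_t$. Our stability results require constant $F$.

## 8 Discussion

The instability comes from installing steady-state gains. If one instead runs the time-varying Riccati recursion with the selected covariances, the filter is stable for every finite $\kappa$ (Anderson and Moore, 1981). That requires a matrix update in each round. Our margins say when a stored table of gains can safely replace the recursion without any check on the plant.

## 9 Conclusion

Individually stable Kalman filters can diverge when a bandit explores among them. The covariance ratio that rules this out on every plant is $1+\Theta(1/n)$. For two modes in even dimension, the threshold is exactly $\kappa_n$.

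## Appendix A: Formal Proofs

Invertible changes of state or output coordinates preserve both assumptions and both notions of stability. A state change acts on all the $P_m$ by the same congruence, so any two of them can be made diagonal simultaneously.

### A.1 Three lemmas

For $x\in\mathbb R^{n\times r}$ and $u\in\mathbb R^{p\times r}$, define

$$x^+=F^\top x+H^\top u,\qquad y_m=S_m^{1/2}(u+L_m^\top x).$$

Norms and angles of these arrays refer to the Frobenius inner product. We write $x_k\in\mathbb R^r$ for row $k$ of $x$.

**Lemma A.1 (Energy identity).** We have

$$\|y_m\|^2=\operatorname{tr}\bigl(x^\top Q_mx+u^\top R_mu\bigr)+\operatorname{tr}\bigl((x^+)^\top P_mx^+-x^\top P_mx\bigr).\tag{1}$$

For square-summable trajectories $\xi=(x(t),u(t))_{t\ge0}$ with $r=1$ and $x(t+1)=x(t)^+$,

$$C_m(\xi,\xi'):=\sum_t\bigl(x(t)^\top Q_mx'(t)+u(t)^\top R_mu'(t)\bigr)=x(0)^\top P_mx'(0)+\sum_t y_m(t)^\top y_m'(t).\tag{2}$$

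If $Q_b\preceq\lambda Q_a$ and $R_b\preceq\lambda R_a$, then $P_b\preceq\lambda P_a$ and $S_b\preceq\lambda S_a$.

*Proof.* These are classical facts. To get (1), expand $\|y_m\|^2$ using $S_mL_m^\top=HP_mF^\top$ and the Riccati equation. Summing and polarising gives (2). By (2), $x(0)^\top P_mx(0)$ is the minimum of $C_m(\xi,\xi)$ over trajectories from $x(0)$, attained when $y_m\equiv0$. This gives the comparison. ∎

**Lemma A.2 (Rotation along rank-one chains).** Let $G_0,\dots,G_n$ be invertible real matrices with condition numbers at most $c$ and determinants of one sign. Suppose $\operatorname{rank}(G_k-G_{k-1})\le1$ for each $k$. Let $G_k=U_kM_k$ be the polar decompositions, with $U_k$ orthogonal, and put $\eta=\arcsin\frac{c-1}{c+1}$. Then for $v\ne0$,

$$\angle(U_0v,G_0v)\le\eta,\qquad \angle(U_0v,G_nv)\le(2n+1)\eta .$$

*Proof.* **Step 1: Positive factors.** A positive definite $M$ with condition number at most $c$ can be rescaled so that $\|M-I\|\le\sin\eta$. Hence

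$$\angle(v,Mv)\le\eta.\tag{3}$$

In particular, $\angle(U_kv,G_kv)\le\eta$ for every $k$.

**Step 2: Orthogonal factors.** The matrix $O=U_{k-1}^\top U_k$ has determinant $+1$. So the space is an orthogonal sum of a fixed subspace and of planes on which $O$ is a rotation. Let $E$ have two orthonormal columns spanning such a plane. Then $E^\top O=O_EE^\top$, where $O_E$ is a plane rotation through an angle $\varphi\in[0,\pi]$.

Since $OM_k-M_{k-1}=U_{k-1}^\top(G_k-G_{k-1})$ has rank at most one, the $2\times2$ matrix

$$O_E(E^\top M_kE)-E^\top M_{k-1}E$$

annihilates some $a\neq0$. Both compressions are positive definite with condition number at most $c$. By (3),

$$\varphi=\angle\bigl(E^\top M_kEa,\;E^\top M_{k-1}Ea\bigr)\le2\eta .$$

This holds on every plane, so $v^\top Ov\ge\|v\|^2\cos2\eta$. Thus $\angle(U_{k-1}v,U_kv)\le2\eta$, and the triangle inequality for angles completes the proof. ∎

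**Lemma A.3 (One contraction per state).** Let $a,b$ be modes with $\lambda Q_a\preceq Q_b\preceq\lambda'Q_a$ and $\lambda R_a\preceq R_b\preceq\lambda'R_a$, where $\lambda>0$. Use coordinates in which $P_a$ and $P_b$ are diagonal. For a tuple $Z=(Z_1,\dots,Z_n)$ of $r\times r$ matrices of operator norm at most one, set

$$V(Z)=\{(x,u):x_k=Z_kx_k^+\text{ for all }k\}.$$

Then $y_a$ maps $V(Z)$ isomorphically onto $\mathbb R^{p\times r}$. The resulting linear map $G(Z):y_a\mapsto y_b$ has these properties:

1. Its singular values lie in $[\sqrt\lambda,\sqrt{\lambda'}]$.
2. The sign of its determinant does not depend on $Z$.
3. Changing one $Z_k$ by a matrix of rank at most one changes $G(Z)$ by rank at most one.

*Proof.* For $m\in\{a,b\}$, identity (1) reads

$$\|y_m\|^2=\operatorname{tr}\bigl(x^\top Q_mx+u^\top R_mu\bigr)+\sum_k(P_m)_{kk}\bigl(\|x_k^+\|^2-\|x_k\|^2\bigr).$$

On $V(Z)$ every term is nonnegative, so $y_a=0$ forces $(x,u)=0$. Comparing term by term with Lemma A.1 gives $\lambda\|y_a\|^2\le\|y_b\|^2\le\lambda'\|y_a\|^2$.

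The linear map $(x,u)\mapsto\bigl((x_k-Z_kx_k^+)_k,\,y_a\bigr)$ is therefore injective, and it acts between spaces of equal dimension. This proves the isomorphism and property 1, and shows that $G(Z)$ is continuous in $Z$. The set of tuples is convex, which gives property 2.

If $Z'$ arises from $Z$ as in property 3, then $V(Z)\cap V(Z')$ has codimension at most one in $V(Z)$. The maps $G(Z)$ and $G(Z')$ agree on its image under $y_a$. ∎

### A.2 Proof of Theorem 1 (Two-Mode Margin)

Make $P_1$ and $P_2$ diagonal, and suppose that no diagonal $D\succ0$ satisfies both inequalities. We show that $\kappa\ge\kappa_n$.

**Step 1: A dual certificate.** If $D\succeq0$ and $D-A_mDA_m^\top\succ0$, then $D\succ0$. So the convex cone

$$\{(D-A_1DA_1^\top,\;D-A_2DA_2^\top):D\succeq0\text{ diagonal}\}$$

misses the open cone of positive definite pairs. Separation gives $\Sigma_1,\Sigma_2\succeq0$, not both zero, such that

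$$\sum_{m=1}^2(A_m^\top\Sigma_mA_m-\Sigma_m)_{kk}\ge0\qquad\text{for all }k.\tag{4}$$

**Step 2: A sign symmetry.** Write $\Sigma_m=X_mX_m^\top$ with $X_m$ square. Take $r=2n$ and

$$x=[X_1,\;X_2]\ne0,\qquad u=-[L_1^\top X_1,\;L_2^\top X_2].$$

Then $x^+=[A_1^\top X_1,\,A_2^\top X_2]$, and (4) says that $\|x_k^+\|\ge\|x_k\|$ for all $k$.

The first block of $y_1$ vanishes, as does the second block of $y_2$. With $J=\operatorname{diag}(-I_n,I_n)$, the pair $(xJ,uJ)$ therefore has outputs $y_1$ and $-y_2$.

**Step 3: Two tuples with rank-one differences.** Choose $Z_k$ to be an orthogonal matrix times a scalar in $[0,1]$, with $Z_kx_k^+=x_k$. The vectors $Z_kJx_k^+$ and $Jx_k$ have equal length. Let $\Pi_k$ be a Householder reflection, or the identity, taking the first to the second. Put $Z_k'=\Pi_kZ_k$. Then

$$(x,u)\in V(Z),\qquad (xJ,uJ)\in V(Z'),\qquad \operatorname{rank}(Z_k'-Z_k)\le1 .$$

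**Step 4: Counting the rotation.** Apply Lemma A.3 with $(a,b)=(1,2)$, $\lambda=1/\kappa$ and $\lambda'=\kappa$. The maps

$$G_k=G(Z_1',\dots,Z_k',Z_{k+1},\dots,Z_n),\qquad 0\le k\le n,$$

satisfy Lemma A.2 with $c=\kappa$. We also have $y_1\neq0$, $G_0y_1=y_2$ and $G_ny_1=-y_2$. Hence

$$\pi=\angle(G_0y_1,G_ny_1)\le(2n+2)\arcsin\frac{\kappa-1}{\kappa+1},$$

which is equivalent to $\kappa\ge\kappa_n$.

So for $\kappa<\kappa_n$ the required $D$ exists. Then $\|D^{-1/2}A_mD^{1/2}\|<1$ for both modes, which gives switching stability. ∎

### A.3 Proof of Theorem 2 (Exploration-Induced Divergence)

It suffices to construct examples whose ratio $\kappa$ is arbitrarily close to $\bar\kappa_n$.

**Step 1: Two angles.** We find $0<\psi_2<\psi_1<\pi/2$ such that $\kappa:=\tan\psi_1/\tan\psi_2$ is arbitrarily close to $\bar\kappa_n$ and

$$-\kappa<\tan n\psi_1\,\tan n\psi_2<-1/\kappa.\tag{5}$$

Let $\alpha=\pi/(2n+2)$ and $j=\lceil n/2\rceil$. Start from $\psi_2=j\alpha$ and $\psi_1=(j+1)\alpha$, where $\kappa=\bar\kappa_n$.

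For $\psi=i\alpha$ we have $n\psi=i\pi/2-\psi$. So $\tan n\psi$ equals $-\tan\psi$ for even $i$ and $\cot\psi$ for odd $i$. The product in (5) therefore equals $-\kappa^\sigma$ for some $\sigma\in\{\pm1\}$.

The function $\log\kappa-\sigma\log|\tan n\psi_1\tan n\psi_2|$ vanishes at this point. Its derivative in $\psi_1$ is

$$\frac{2}{\sin2\psi_1}-\frac{2\sigma n}{\sin2n\psi_1}.$$

This is nonzero, because $|\sin2n\psi_1|=\sin2\psi_1$ and $n\ge2$. An arbitrarily small change of $\psi_1$ makes the function positive, which gives one inequality in (5). The other holds by continuity.

**Step 2: The plant, first with $Q=0$.** Let $b=(\tan\psi_1\tan\psi_2)^{1/2}$, and let $H$ have columns $(1,(-1)^{k-1}b)^\top$ for $k=1,\dots,n$. For $\rho>1$ and $\tau>0$, put

$$R_1=\operatorname{diag}(\kappa,1),\quad R_2=\operatorname{diag}(1,\kappa),\quad \Lambda=\operatorname{diag}(\rho,\dots,\rho^n),\quad F=e^{\tau\Lambda}.$$

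The eigenvalues of $F$ are distinct and the columns of $H$ are nonzero, so $(F,H)$ is observable. With $\Gamma_m=H^\top R_m^{-1}H$, define

$$(Y_m^\tau)_{ik}=\frac{(\Gamma_m)_{ik}}{e^{\tau(\rho^i+\rho^k)}-1},\qquad (Y_m)_{ik}=\frac{(\Gamma_m)_{ik}}{\rho^i+\rho^k}.$$

These are the observability Gramians $\sum_{t\ge1}F^{-t}\Gamma_mF^{-t}$ and $\int_0^\infty e^{-s\Lambda}\Gamma_me^{-s\Lambda}ds$, so both are positive definite.

The Riccati equation can be written $P=F(P^{-1}+\Gamma_m)^{-1}F+Q$. Since $FY_m^\tau F=Y_m^\tau+\Gamma_m$, the matrix $P_m=(Y_m^\tau)^{-1}$ solves it for $Q=0$. Its error matrix is

$$A_m=F(P_m^{-1}+\Gamma_m)^{-1}P_m^{-1}=(Y_m^\tau)^{-1}F^{-1}Y_m^\tau,\tag{6}$$

which is stable. For fixed $\rho$ we have $\tau Y_m^\tau=Y_m+O(\tau)$, so

$$A_m=I-\tau N_m+O(\tau^2),\qquad N_m=Y_m^{-1}\Lambda Y_m.\tag{7}$$

**Step 3: Reduction to a $2\times2$ determinant.** From $\Lambda Y_m+Y_m\Lambda=\Gamma_m$ we get

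$$N_m=-\Lambda\bigl(I-(Y_m\Lambda)^{-1}H^\top R_m^{-1}H\bigr).$$

Put $\bar N=(N_1+N_2)/2$. Sylvester's determinant identity gives

$$\det\bar N=(-1)^n\det\Lambda\,\det\frac{\Omega_1+\Omega_2}{2},\qquad \Omega_m=I_2-H(Y_m\Lambda)^{-1}H^\top R_m^{-1}.\tag{8}$$

**Step 4: A product of reflections.** Fix $m$, and let $g=R_m^{-1/2}H$ have columns $g_k$. As $\rho\to\infty$, $Y_m\Lambda$ tends to the invertible upper triangular matrix $T$ with $T_{ik}=g_i^\top g_k$ for $i<k$ and $T_{kk}=\|g_k\|^2/2$.

Let $g'$ and $T'$ omit the last index. Block inversion of $T$ gives

$$I-gT^{-1}g^\top=\bigl(I-g'T'^{-1}g'^\top\bigr)\bigl(I-2g_ng_n^\top/\|g_n\|^2\bigr).$$

By induction, $I-gT^{-1}g^\top$ is the ordered product of the $n$ reflections.

Let $\operatorname{Rot}(\varphi)$ denote a plane rotation, and let $J_2=\operatorname{diag}(1,-1)$. The vector $g_k$ makes angle $(-1)^{k-1}\psi_m$ with the first axis, so its reflection is $-\operatorname{Rot}(2(-1)^{k-1}\psi_m)J_2$. Multiplying, we obtain

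$$\Omega_m\longrightarrow(-1)^nR_m^{1/2}\operatorname{Rot}(2n\psi_m)R_m^{-1/2}J_2^n .$$

Write $c_m=\cos n\psi_m$ and $s_m=\sin n\psi_m$. Then

$$\begin{aligned}(-1)^n\det(\Omega_1+\Omega_2)\longrightarrow{}&2+2\cos2n\psi_1\cos2n\psi_2+(\kappa+\kappa^{-1})\sin2n\psi_1\sin2n\psi_2\\={}&4(c_1c_2+\kappa s_1s_2)(c_1c_2+\kappa^{-1}s_1s_2).\end{aligned}$$

The limit is negative by (5). By (8), we can fix $\rho$ so large that $\det\bar N<0$. Then $\bar N$ has a negative real eigenvalue.

**Step 5: Instability.** By (7),

$$\tfrac12(A_1+A_2)=I-\tau\bigl(\bar N+O(\tau)\bigr),\qquad A_2^\ell A_1^\ell=I-2\ell\tau\bigl(\bar N+O(\tau)\bigr).$$

Eigenvalues are continuous, so both matrices have spectral radius above one for small $\tau$. Fix such a $\tau$.

**Step 6: Positive process noise.** The linearisation of the Riccati equation at $P_m$ is $X\mapsto X-A_mXA_m^\top$. It is invertible because $A_m$ is stable. By the implicit function theorem, $P_m$ continues to a positive definite stabilising solution for $Q=qI$ with small $q>0$. Both spectral radii remain above one.

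Finally, under a fair coin, Jensen's inequality gives $\mathbb E\|A_{m_t}\cdots A_{m_1}\|^2\ge\|((A_1+A_2)/2)^t\|^2$. ∎

*The running example.* At $q=0$, formula (6) applies with $(Y_m^\tau)_{ik}=(\Gamma_m)_{ik}/(F_{ii}F_{kk}-1)$. It gives $A_2=J_2A_1J_2$, so $A_2A_1=(J_2A_1)^2$. To four decimals, $J_2A_1$ has trace $0.1038$ and determinant $-0.9001$. Its largest eigenvalue is about $1.002$.

### A.4 Proof of Theorem 3 (Unrestricted Switching)

Choose coordinates with $P_0=I$ and $S_0=I$. Write

$$A=A_0,\qquad B_m=L_m-L_0,\qquad \varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \beta=\frac{\varepsilon}{1-\varepsilon}=\frac{\kappa-1}{2}.$$

Each $(Q_m,R_m)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $(Q_0,R_0)$. By Lemma A.1, $(1-\varepsilon)I\preceq S_m\preceq(1+\varepsilon)I$.

**Step 1: A Gramian bound.** We claim that

$$X_m:=\sum_{t\ge0}A^tB_mB_m^\top(A^\top)^t\preceq\beta^2I.\tag{9}$$

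Fix $x\in\mathbb R^n$. Let $\xi^0$ and $\xi^m$ be the trajectories from $x$ with $y_0\equiv0$ and $y_m\equiv0$ respectively. Their difference $d=\xi^0-\xi^m$ starts at zero. By (2), $C_0(\xi^0,d)=C_m(\xi^m,d)=0$ and $C_0(\xi^0,\xi^0)=\|x\|^2$. Since $-\varepsilon C_0\preceq C_m-C_0\preceq\varepsilon C_0$,

$$C_m(d,d)=(C_m-C_0)(\xi^0,d)\le\varepsilon\|x\|\sqrt{C_0(d,d)}\le\varepsilon\|x\|\sqrt{\frac{C_m(d,d)}{1-\varepsilon}}.$$

Hence $C_m(d,d)\le\varepsilon^2\|x\|^2/(1-\varepsilon)$. On the other hand, (2) gives

$$C_m(d,d)=\sum_t\|S_m^{1/2}B_m^\top(A^\top)^tx\|^2\ge(1-\varepsilon)\,x^\top X_mx .$$

This proves (9). In particular, $\|B_m\|\le\beta$.

**Step 2: One envelope for all modes.** By the equations of §3.1, the matrix

$$\begin{pmatrix}A&Q_0^{1/2}&-L_0R_0^{1/2}\\ H&0&R_0^{1/2}\end{pmatrix}$$

has orthonormal rows. Its first block column is therefore a contraction, so

$$A^\top A+H^\top H\preceq I,\qquad\text{and hence}\qquad \sum_t\|HA^te\|^2\le\|e\|^2.\tag{10}$$

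Let $\Delta_j=(A^\top)^j(I-A^\top A)A^j\succeq0$ and $a_j=\sqrt{\operatorname{tr}\Delta_j}$. Telescoping gives $\sum_ja_j^2=n$, and (10) gives $\|HA^j\|\le a_j$. Since $B_mB_m^\top=X_m-AX_mA^\top$, inequality (9) yields

$$\|A^jB_m\|_F^2=\operatorname{tr}(X_m\Delta_j)\le\beta^2a_j^2 .$$

So for every mode,

$$\|HA^lB_m\|\le h_l:=\beta\,a_{\lfloor l/2\rfloor}a_{\lceil l/2\rceil}.$$

By Cauchy–Schwarz, $\sum_lh_l=\beta\sum_j(a_j^2+a_ja_{j+1})\le2n\beta=n(\kappa-1)$.

**Step 3: Prediction loss.** Let $d_t$ be the switched state prediction minus the central one. Then $d_0=0$, $\nu_t^0=\nu_t+Hd_t$ and $d_{t+1}=Ad_t+B_{m_t}\nu_t$. It follows that

$$\|\nu_t\|\le\|\nu_t^0\|+\sum_{i<t}h_{t-1-i}\|\nu_i\|.$$

Young's convolution inequality on $\{0,\dots,T\}$ gives $\|\nu\|_{\ell_2}\le\|\nu^0\|_{\ell_2}+n(\kappa-1)\|\nu\|_{\ell_2}$, which is the stated bound.

**Step 4: Exponential stability.** Apply Step 3 with $z_t\equiv0$. With (10), it shows that every solution of $e_{t+1}=A_{m_t}e_t$ satisfies

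$$\sum_t\|He_t\|^2\le\frac{\|e_0\|^2}{(1-n(\kappa-1))^2}.$$

Now $e_{t+1}=Ae_t-B_{m_t}He_t$, with $A$ stable and $\|B_m\|\le\beta$. So $\sum_t\|e_t\|^2\le C\|e_0\|^2$ for some $C>1$ independent of the mode sequence.

Starting at time $t$, the tail $E_t=\sum_{i\ge t}\|e_i\|^2$ satisfies $E_t\le C\|e_t\|^2$. Hence $E_{t+1}\le(1-1/C)E_t$, which gives uniform exponential decay. ∎

### A.5 Proof of Theorem 4 (Randomised Exploration)

Keep the notation of Appendix A.4, whose Steps 1 and 2 hold for every $\kappa$. Put

$$\omega=\log\kappa,\qquad \gamma=\kappa^{-1/2}\cos\frac{(n+1)\omega}{2},\qquad W_m(\zeta)=I+H(\zeta I-A)^{-1}B_m .$$

**Step 1: $\gamma>\beta$.** Since $(n+4)\omega\le\pi$,

$$\sqrt\kappa\,\gamma\ge\sin(3\omega/2)\ge3\omega/\pi .$$

The function $e^\omega\sinh(\omega/2)/\omega$ is increasing, and $\omega\le\pi/6$. So $\sqrt\kappa\,\beta=e^\omega\sinh(\omega/2)<0.86\,\omega<3\omega/\pi$.

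**Step 2: Positive realness.** We claim that

$$\operatorname{Re}\,v^*W_m(\zeta)v\ge\gamma\|v\|^2\qquad\text{for }|\zeta|\ge1,\ v\in\mathbb C^p.\tag{11}$$

Conjugating $v$ shows that it suffices to prove this for $W_m(\zeta)^\top$. The function $W_m$ does not depend on state coordinates, so in this step we take $P_0$ and $P_m$ diagonal.

Fix $v\neq0$. Put $x=(\zeta I-A^\top)^{-1}H^\top v$ and $u=v-L_0^\top x$. Then

$$x^+=\zeta x,\qquad y_0=v,\qquad y_m=S_m^{1/2}W_m(\zeta)^\top v .$$

Treat real and imaginary parts as two columns, so that $r=2$. Let $Z_k=x_k(x_k^+)^\top/\|x_k^+\|^2$, with $Z_k=0$ if $x_k^+=0$. Each $Z_k$ is a contraction of rank at most one, and $(x,u)\in V(Z)$.

Apply Lemma A.3 with $(a,b)=(0,m)$, $\lambda=1-\varepsilon$ and $\lambda'=1+\varepsilon$. The maps $G_k=G(Z_1,\dots,Z_k,0,\dots,0)$ satisfy Lemma A.2 with $c=\sqrt\kappa$, so

$$\eta=\arcsin\tanh(\omega/4)\le\omega/4 .$$

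The map $G_0$ is multiplication by $S_m^{1/2}$, so $U_0=I$. Hence $\angle(v,y_m)\le(2n+1)\eta$. By (3), applying $S_m^{-1/2}$ adds at most $\eta$. Thus

$$\angle\bigl(v,W_m(\zeta)^\top v\bigr)\le\frac{(n+1)\omega}{2},\qquad \|W_m(\zeta)^\top v\|^2\ge\frac{1-\varepsilon}{1+\varepsilon}\|v\|^2=\frac{\|v\|^2}{\kappa}.$$

Together these prove (11).

**Step 3: The averaged filter.** Let $\bar B=\mathbb EB_m$, $\bar A=A-\bar BH$ and $\bar W=\mathbb EW_m$. Averaging (11) gives $\|\bar W(\zeta)^{-1}\|\le1/\gamma$ for $|\zeta|\ge1$. We also have

$$\det(\zeta I-\bar A)=\det(\zeta I-A)\det\bar W(\zeta),\qquad H(\zeta I-\bar A)^{-1}=\bar W(\zeta)^{-1}H(\zeta I-A)^{-1}.$$

The first identity shows that $\bar A$ is stable. The second, with Parseval's identity and (10), gives

$$\mathcal O:=\sum_{t\ge0}(\bar A^\top)^tH^\top H\bar A^t\preceq\gamma^{-2}I .$$

**Step 4: The fluctuation.** Since $A_m=\bar A-(B_m-\bar B)H$,

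$$\begin{aligned}\mathbb E[A_m^\top\mathcal OA_m]&=\mathcal O-H^\top H+H^\top\bigl(\mathbb E[B_m^\top\mathcal OB_m]-\bar B^\top\mathcal O\bar B\bigr)H\\&\preceq\mathcal O-(1-\beta^2/\gamma^2)H^\top H .\end{aligned}$$

The mode $m_t$ is independent of $e_t$, and $\beta<\gamma$. Summing over $t$ therefore gives

$$\sum_t\mathbb E\|He_t\|^2\le\frac{\|e_0\|^2}{\gamma^2-\beta^2}.$$

As in Step 4 of Appendix A.4, it follows that $\sum_t\mathbb E\|e_t\|^2\le C\|e_0\|^2$. Conditioning on $e_t$ shows that $E_t=\sum_{i\ge t}\mathbb E\|e_i\|^2$ satisfies $E_t\le C\,\mathbb E\|e_t\|^2$. Hence $E_{t+1}\le(1-1/C)E_t$. Summing over an orthonormal basis of initial errors gives mean-square stability. ∎
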